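# SECOND-ORDER NORMAL VECTORS TO AN EPIGRAPH: THE DISCONTINUOUS AND HORIZONTAL CASES

Claude

*Autonomous unpublished manuscript*

Seeger showed that a convex function $f$ on $\mathbb R^n$, continuous at $x$, is twice epi-differentiable at $x$ relative to a subgradient $y$ exactly when the indicator of its epigraph is twice epi-differentiable relative to $(y,-1)$. We find the exact form of this equivalence for arbitrary functions on normed spaces, and we characterise twice epi-differentiability relative to horizontal normals $(v,0)$. For convex $f$, the horizontal case is governed either by a tilted first-order difference quotient or by a sublevel set. The horizontal epi-derivative can fail to exist even when $f$ is twice epi-differentiable relative to all its subgradients. For lower-semicontinuous proper convex $f$ on $\mathbb R^n$, however, it exists at $(x,f(x))$ for Lebesgue almost every $x+v$ such that $\partial f(x)\neq\emptyset$.

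## 1. Mathematical Background

In what follows $X$ is a real normed space with dual $X^*$, and $f:X\to\overline{\mathbb R}$ is finite at the reference point $x$. Convexity and lower semicontinuity are assumed only where stated. The indicator function of a set $C$ is written $\psi_C$. Our aim is to decide, in terms of $f$, when $\psi_{\operatorname{epi}f}$ has a second-order epi-derivative, and to compute it.

If $f$ is proper and convex, a normal vector to $\operatorname{epi}f$ at $(x,\beta)$ has one of two forms. Either $\beta=f(x)$ and the vector is a positive multiple of $(y,-1)$ with $y\in\partial f(x)$, or it is a *horizontal* vector $(v,0)$ with

$$\langle v,x'-x\rangle\le 0\quad\text{for all }x'\in\operatorname{dom}f. \tag{1.1}$$

Seeger [13] dealt with the first form, for $X=\mathbb R^n$ and $f$ continuous at $x$. Continuity keeps $x$ away from the boundary of $\operatorname{dom}f$, and so forces $v=0$ in (1.1).

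Section 2 removes the hypotheses of Seeger's theorem by an elementary argument. Our main results concern horizontal normals. They are the characterisation in Theorem 3.1 and the almost-everywhere statement in Theorem 4.1. Section 5 computes the second-order normal vectors.

Epigraphical convergence and Mosco convergence will be handled together. Let $\tau$ be either the norm topology or the weak topology, fixed once and for all. A plain arrow denotes convergence in norm.

**Definition 1.1** (see Attouch [2]). For a family $\{g_t\}_{t>0}$ of functions $X\to\overline{\mathbb R}$, put

$$g^-(h):=\inf\{\liminf g_{t_k}(h_k):\ t_k\to0^+,\ h_k\xrightarrow{\tau}h\},$$

$$g^+(h):=\sup_{\varepsilon>0}\ \limsup_{t\to0^+}\ \inf_{\|h'-h\|<\varepsilon}g_t(h').$$

The family *epi-converges* to $g$ if $g^-=g^+=g$. When $\tau$ is the weak topology, this is Mosco convergence.

One always has $g^-\le g^+$, and $g^+$ is norm lower-semicontinuous. A diagonal argument shows that $g^+(h)\le r$ if and only if every sequence $t_k\to0^+$ admits a *recovery sequence* $h_k\to h$ with $\limsup g_{t_k}(h_k)\le r$. In particular, $g^+$ is convex if every $g_t$ is convex. Recall also that $\tau$-convergent sequences are bounded. A statement about $g^\pm$ is meant for each sign separately.

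## 2. On Twice Epi-differentiability

**Definition 2.1** (Rockafellar [10]). The function $f$ is *twice epi-differentiable* at $x$ relative to $y\in X^*$ if the quotients

$$\delta_t^2f[x,y;h]:=2t^{-2}\,[f(x+th)-f(x)-t\langle y,h\rangle]$$

epi-converge. The limit, which may take the value $-\infty$, is written $f''[x,y;\cdot]$.

The convex theory is due to Rockafellar [11] and, in reflexive spaces, to Do [3]. Noll used the notion to study the curvature of Lipschitzian hypersurfaces [7] and the differentiability of metric projections [8]. Sufficient conditions based on parabolic regularity are given for sets in [5] and for functions in [6]. The passage from a function to its epigraph is [13, Theorem 2.1], and an extension to reflexive spaces is indicated at the end of that paper.

Write $d_t(h):=t^{-1}[f(x+th)-f(x)]$ and $\varphi_t:=\delta_t^2f[x,y;\cdot]$. As computed in [13], the quotient of $\psi_{\operatorname{epi}f}$ at $(x,f(x))$ relative to $(y,-1)$ is

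$$\Phi_t(h,\alpha)=\begin{cases}\frac2t[\alpha-\langle y,h\rangle]&\text{if }d_t(h)\le\alpha,\\ +\infty&\text{otherwise.}\end{cases} \tag{2.1}$$

**Theorem 2.1.** *Let $f:X\to\overline{\mathbb R}$ be finite at $x$, and let $y\in X^*$. The following are equivalent:*

(a) *$f$ is twice epi-differentiable at $x$ relative to $y$, and $d^+(h)=d^-(h)$ whenever $d^-(h)<\langle y,h\rangle$;*

(b) *$\psi_{\operatorname{epi}f}$ is twice epi-differentiable at $(x,f(x))$ relative to $(y,-1)$.*

*Suppose that $d^-\ge\langle y,\cdot\rangle$, as is the case for every Fréchet subgradient $y$. Then the second requirement in* (a) *is void, and when the epi-derivatives exist,*

$$\psi''_{\operatorname{epi}f}[(x,f(x)),(y,-1);(h,\alpha)]=\begin{cases}f''[x,y;h]&\text{if }\alpha=\langle y,h\rangle,\\+\infty&\text{otherwise.}\end{cases} \tag{2.2}$$

**Proof:** If $\alpha>\langle y,h\rangle$, then $\Phi^\pm(h,\alpha)=+\infty$ by (2.1).

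Let $\alpha=\langle y,h\rangle$. Since $\Phi_t(h',\alpha')\ge\varphi_t(h')$, we have $\Phi^\pm(h,\alpha)\ge\varphi^\pm(h)$. Conversely, suppose that $h_k$ tends to $h$ in either sense and $\varphi_{t_k}(h_k)\le r\in\mathbb R$. Then $\alpha_k:=\langle y,h_k\rangle+t_kr/2$ tends to $\alpha$, and $\Phi_{t_k}(h_k,\alpha_k)=r$. Hence $\Phi^\pm(h,\alpha)=\varphi^\pm(h)$.

Let $\alpha<\langle y,h\rangle$. Then (2.1) gives

$$\begin{aligned}\Phi^\pm(h,\alpha)<+\infty&\ \Longrightarrow\ d^\pm(h)\le\alpha,\\ d^-(h)<\alpha&\ \Longrightarrow\ \Phi^-(h,\alpha)=-\infty,\\ d^+(h)\le\alpha&\ \Longrightarrow\ \Phi^+(h,\alpha)=-\infty.\end{aligned}$$

For the last implication, take a recovery sequence and $\alpha_k=\max\{\alpha,d_{t_k}(h_k)\}$. If the second requirement in (a) holds, the first and third implications give $\Phi^-(h,\alpha)=\Phi^+(h,\alpha)$. If it fails at $h$, any $\alpha$ strictly between $d^-(h)$ and $\min\{d^+(h),\langle y,h\rangle\}$ gives $\Phi^-(h,\alpha)=-\infty$ and $\Phi^+(h,\alpha)=+\infty$. This proves the equivalence, and the first implication completes the proof of (2.2). ∎

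**Remark 2.1.** The second requirement in (a) cannot be dropped. Take $f(s)=-|s|(2+\sin\log|s|)$, $f(0)=0$ and $x=y=0$. Then $f''[0,0;\cdot]\equiv-\infty$, but $d^-(1)=-3$ and $d^+(1)=-1$.

## 3. On Horizontal Normals

Fix a real number $\beta\ge f(x)$ and a vector $v\in X^*$. From now on,

$$d_t(h):=\frac{f(x+th)-\beta}{t},\qquad b_t(h):=-\frac{\langle v,h\rangle}{t}.$$

One half of the second-order quotient of $\psi_{\operatorname{epi}f}$ at $(x,\beta)$ relative to $(v,0)$ is

$$\Psi_t(h,\alpha):=\begin{cases}b_t(h)&\text{if }d_t(h)\le\alpha,\\+\infty&\text{otherwise.}\end{cases}$$

In contrast with (2.2), a limit of $\Psi_t$ is not concentrated on a single value of $\alpha$. We shall recover it from one of two families on $X$. The first is the *tilted quotient*

$$\theta_t(h):=d_t(h)+b_t(h)=\frac{f(x+th)-\beta-\langle v,h\rangle}{t}.$$

For $\beta=f(x)$, this is the quotient that Adly and Bourdin [1] attach to the parameterised function $(t,x')\mapsto tf(x')$. The second is

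$$\Lambda_t:=\Psi_t(\cdot,0)=\tfrac12\delta_t^2\psi_L[x,v;\cdot],\qquad L:=\{x':f(x')\le\beta\}.$$

Direct substitution gives, for $\mu>0$,

$$\Psi_t(\mu h,\mu\alpha)=\mu^2\Psi_{\mu t}(h,\alpha),\qquad \mu d_t(h)+b_t(h)=\mu^2\theta_{\mu t}(h/\mu). \tag{3.1}$$

Thus $\Psi^\pm$ and $\Lambda^\pm$ are positively homogeneous of degree two. Since $\mu d_t(h)+b_t(h)\le\Psi_t(h,\alpha)+\mu\alpha$, we also have

$$\mu^2\theta^\pm(h/\mu)\le\Psi^\pm(h,\alpha)+\mu\alpha. \tag{3.2}$$

**Theorem 3.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, let $(x,\beta)\in\operatorname{epi}f$, and let $v$ satisfy* (1.1). *Then $\psi_{\operatorname{epi}f}$ is twice epi-differentiable at $(x,\beta)$ relative to $(v,0)$ if and only if one of the following mutually exclusive conditions holds:*

(A) *$\{\theta_t\}$ epi-converges to a function $\theta$ which does not take the value $-\infty$;*

(B) *$\theta^+(0)=-\infty$, and $\psi_L$ is twice epi-differentiable at $x$ relative to $v$.*

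*Put $\Psi:=\frac12\psi''_{\operatorname{epi}f}[(x,\beta),(v,0);\cdot]$. In case* (A),

$$\Psi(h,\alpha)=\sup_{\mu>0}\{\mu^2\theta(h/\mu)-\mu\alpha\},\qquad \theta(h)=\inf_{\alpha\in\mathbb R}\{\Psi(h,\alpha)+\alpha\}. \tag{3.3}$$

*In case* (B), *$\Psi(h,\alpha)=\frac12\psi_L''[x,v;h]$ for all $(h,\alpha)$.*

If $\beta=f(x)$ and $y\in\partial f(x)$, then $\theta_t\ge\langle y,\cdot\rangle$. At such a point the criterion is therefore just the epi-convergence of $\{\theta_t\}$. If $\beta>f(x)$, then $\theta_t(0)\to-\infty$, and the criterion is the twice epi-differentiability of $\psi_L$.

The proof occupies four lemmas, all under the hypotheses of the theorem. These hypotheses imply that $d_t\le\theta_t$, and that $\Psi_t$ is convex, nonnegative, nonincreasing in $\alpha$, and zero at the origin.

**Lemma 3.1.** *Let $t_k\to0^+$ and let $\{h_k\}$ be bounded. Suppose that $\theta_{t_k}(h_k)\le C<+\infty$ and $d_{t_k}(h_k)\to-\infty$. Then for each $c>0$ there is a sequence $e_k\to0$ with $\limsup\Psi_{t_k}(e_k,-c)\le c$.*

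**Proof:** Put $M_k:=-d_{t_k}(h_k)$, so that $\Psi_{t_k}(h_k,-M_k)\le C+M_k$. For $M_k\ge c$, convexity gives

$$\Psi_{t_k}(ch_k/M_k,-c)\le c\,(C+M_k)/M_k.$$

Take $e_k=ch_k/M_k$. ∎

**Lemma 3.2.** *One has $\theta^+(0)=-\infty$ if and only if $\Psi^+(0,-1)=0$. In that case $\Psi^\pm(h,\alpha)=\Lambda^\pm(h)$ for all $(h,\alpha)$.*

**Proof:** If $\theta^+(0)=-\infty$, Lemma 3.1 applies to a recovery sequence along any $t_k\to0^+$. So $c^2\Psi^+(0,-1)=\Psi^+(0,-c)\le c$ for all $c>0$, and $\Psi^+(0,-1)=0$. Conversely, if $\Psi^+(0,-1)=0$, then $\Psi^+(0,-M)=0$ for all $M>0$, and (3.2) gives $\theta^+(0)\le-M$.

Assume these conditions. Fix $h,\alpha,\alpha'$ and $s\in(0,1)$, and choose $M>0$ with $s\alpha-(1-s)M<s\alpha'$. Given $t_k\to0^+$, take $(e_k,\gamma_k)\to(0,-M)$ with $\Psi_{t_k}(e_k,\gamma_k)\to0$. If $(h_k,\alpha_k)$ tends to $(h,\alpha)$ in either sense, convexity and monotonicity give, for large $k$,

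$$\Psi_{t_k}(sh_k+(1-s)e_k,\ s\alpha')\le s\Psi_{t_k}(h_k,\alpha_k)+o(1).$$

Hence $s^2\Psi^\pm(h,\alpha')\le s\Psi^\pm(h,\alpha)$. The choice $\alpha'=0$ also gives $s^2\Lambda^\pm(h)\le s\Psi^\pm(h,\alpha)$. Letting $s\to1$, we see that $\Psi^\pm(h,\alpha)$ is independent of $\alpha$ and is at least $\Lambda^\pm(h)$. The inequality $\Psi^\pm(h,0)\le\Lambda^\pm(h)$ is immediate. ∎

**Lemma 3.3.** *Suppose that $\{\Psi_t\}$ epi-converges to $\Psi$ and that $\Psi(0,-1)>0$. Then* (A) *holds, together with the second formula in* (3.3).

**Proof:** Let $t_k\to0^+$, $h_k\xrightarrow{\tau}h$ and $\theta_{t_k}(h_k)\to r\in[-\infty,+\infty)$. The numbers $a_k:=d_{t_k}(h_k)$ are eventually bounded above. They are also bounded below, for otherwise Lemma 3.1, applied to a subsequence, would give $c^2\Psi(0,-1)\le c$ for all $c>0$. Along a subsequence, $a_k\to a\in\mathbb R$, and

$$r=\lim\,[\Psi_{t_k}(h_k,a_k)+a_k]\ge\Psi(h,a)+a>-\infty.$$

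Thus $\theta^-(h)\ge\inf_\alpha\{\Psi(h,\alpha)+\alpha\}$, and this infimum is at least $\theta^+(h)$ by (3.2). The common value is not $-\infty$, since a recovery sequence would then produce $r=-\infty$. ∎

For the converse, recovery sequences for $\Psi_t$ have to be built from those for $\theta_t$, without any compactness in $X$. We use the fact that differentiability of a limit with respect to a parameter forces convergence of the conjugate variable. This device is familiar from Griffiths' lemma in statistical mechanics.

**Lemma 3.4.** *If* (A) *holds, then $\{\Psi_t\}$ epi-converges, and its limit is given by the first formula in* (3.3).

**Proof:** Fix $h$ and put $\phi(\mu):=\mu^2\theta(h/\mu)$ for $\mu>0$. By (3.2),

$$\Psi^-(h,\alpha)\ge\sup_{\mu>0}\{\phi(\mu)-\mu\alpha\}. \tag{3.4}$$

There is nothing more to prove if $\phi$ takes the value $+\infty$, so assume that $\phi$ is finite.

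By (3.1), $\{\mu d_t+b_t\}$ epi-converges to $\mu^2\theta(\cdot/\mu)$ for every $\mu>0$. Fix $\mu$ and $t_k\to0^+$. Choose $h_k\to h$ such that, with $a_k:=d_{t_k}(h_k)$,

$$\mu a_k+b_{t_k}(h_k)\to\phi(\mu).$$

For every $\nu>0$, the same sequence satisfies $\liminf[\nu a_k+b_{t_k}(h_k)]\ge\phi(\nu)$. Subtracting, we obtain

$$\liminf\,(\nu-\mu)a_k\ge\phi(\nu)-\phi(\mu).$$

The choices $\nu=2\mu$ and $\nu=\mu/2$ show that $\{a_k\}$ is eventually bounded. Each of its cluster points is a supergradient of $\phi$ at $\mu$. Since $\mu$ was arbitrary, $\phi$ is concave.

If $\phi$ is differentiable at $\mu$, it follows that $a_k\to\phi'(\mu)$, whichever sequence $\{t_k\}$ was chosen. Therefore

$$\Psi^+(h,\phi'(\mu))\le\phi(\mu)-\mu\phi'(\mu). \tag{3.5}$$

Put $g:=\Psi^+(h,\cdot)$ and $\tilde\phi(\mu):=\inf_\alpha\{g(\alpha)+\mu\alpha\}$. The function $g$ is convex, lower-semicontinuous, nonnegative and nonincreasing, and it is proper by (3.5). By (3.4), $\tilde\phi\ge\phi$, so $\tilde\phi$ is finite and concave on $(0,\infty)$. By (3.5), $\tilde\phi=\phi$ on a dense set, and hence everywhere by continuity.

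Thus $g^*(-\mu)=-\phi(\mu)$ for $\mu>0$. Moreover $g^*=+\infty$ on $(0,\infty)$, and $g^*(0)=\lim_{\mu\to0^+}g^*(-\mu)$. The identity $g=g^{**}$ now says that $\Psi^+(h,\alpha)$ equals the right-hand side of (3.4). ∎

**Proof of Theorem 3.1:** Conditions (A) and (B) are sufficient, by Lemmas 3.4 and 3.2 respectively. Conversely, suppose that $\Psi$ exists. If $\Psi(0,-1)>0$, Lemma 3.3 gives (A). If $\Psi(0,-1)=0$, Lemma 3.2 gives (B). The formulae are contained in the same lemmas. ∎

The next example shows that the horizontal criterion does not follow from twice epi-differentiability of $f$, $\psi_{\operatorname{dom}f}$ and $\psi_L$, even taken together. The use of geometrically spaced pieces is in the spirit of Shapiro [14].

**Example 3.1.** On $\mathbb R^2$, let $\ell_k(a,s):=(1+2^{-k})a-4^ks-4^{-k}$ for $k\ge1$, and put

$$f(a,s):=\begin{cases}|a|^{3/2}+\max\{0,\ \sup_k\ell_k(a,s)\}&\text{if }s\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

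This function is convex and lower-semicontinuous. For $s\ge0$,

$$\ell_k(a,s)\le\tfrac32\max\{a,0\}-2\sqrt s,\qquad \ell_{k+1}(a,s)\le\ell_k(a,s)\ \text{ if }a\ge\tfrac32\,2^{-k}. \tag{3.6}$$

So $\operatorname{dom}f$ is a half-plane and $\{f\le0\}$ is a half-line. Both have twice epi-differentiable indicators.

*At every point of its domain, $f$ has subgradients and is twice epi-differentiable relative to each of them.* Near a point with $a\ne0$, (3.6) shows that $f$ is the sum of a $C^2$ function and a polyhedral convex function. Such sums are twice epi-differentiable [10]. Near $(0,s)$ with $s>0$ we have $f=|a|^{3/2}$, whose second-order epi-derivative is the indicator of $\{a=0\}$.

At the origin, the relations $f\ge0$, $f(0,s)=0$ for $s\ge0$, and $f(a,a^2)=|a|^{3/2}$ give $\partial f(0)=\{(0,-\lambda):\lambda\ge0\}$. For such a subgradient and $s\ge0$,

$$\delta_t^2f[0,(0,-\lambda);(a,s)]\ge2t^{-1/2}|a|^{3/2}+2\lambda s/t,$$

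with equality when $a=0$. These quotients therefore epi-converge to the indicator of $\{a=0,\ s\ge0,\ \lambda s=0\}$.

*Nevertheless, $\psi_{\operatorname{epi}f}$ is not twice epi-differentiable at the origin relative to $(v,0)$, where $v=(0,-1)$.* For $t=4^{-m}$, the piece $\ell_m$ gives $\theta_t(a,s)\ge a-1$ whenever $a\ge0$. Hence $\theta^+(\frac52,0)\ge\frac32$. For $t=2\cdot4^{-m}$,

$$t^{-1}\ell_k(\tfrac52t,t^2)=\tfrac52\,2^{-k}-(\rho+\rho^{-1}-\tfrac52),\qquad\rho:=4^{-k}/t.$$

Since $\rho$ is an odd power of $2$, the term in parentheses is nonnegative. The right-hand side is at most $\frac52\sqrt{8t}$ if $\rho\le8$, and is negative if $\rho>8$. So $\theta_t(\frac52,t)\to1$ along these values of $t$, and $\theta^-(\frac52,0)\le1$. Thus (A) fails, and (B) fails because $\partial f(0)\ne\emptyset$.

Without convexity there is still an exact criterion, in which the tilt is replaced by a constraint. It adapts the classical construction of the Dupin indicatrix.

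**Proposition 3.1.** *Let $f:X\to\overline{\mathbb R}$ be arbitrary, $(x,\beta)\in\operatorname{epi}f$ and $v\in X^*$. Then $\psi_{\operatorname{epi}f}$ is twice epi-differentiable at $(x,\beta)$ relative to $(v,0)$ if and only if the family $\kappa_t:=d_t+\psi_{\{b_t\le\varepsilon\}}$ epi-converges both for $\varepsilon=1$ and for $\varepsilon=-1$. Here $\kappa_t=+\infty$ outside $\{b_t\le\varepsilon\}$.*

**Proof:** We have $\Psi_t(h,\alpha)\le\varepsilon$ exactly when $\kappa_t(h)\le\alpha$. Consequently,

$$\begin{aligned}\Psi^\pm(h,\alpha)<\varepsilon&\ \Longrightarrow\ \kappa^\pm(h)\le\alpha,\\ \kappa^-(h)<\alpha&\ \Longrightarrow\ \Psi^-(h,\alpha)\le\varepsilon,\\ \kappa^+(h)\le\alpha&\ \Longrightarrow\ \Psi^+(h,\alpha)\le\varepsilon.\end{aligned}$$

Suppose that $\Psi^-=\Psi^+$ and $\kappa^-(h)<\alpha$. Then $\Psi^+(ch,c\alpha)\le c^2\varepsilon$ for all $c>0$. So $\kappa^+(ch)\le c\alpha$ whenever $c^2\varepsilon<\varepsilon$. Letting $c\to1$ gives $\kappa^+(h)\le\alpha$, and hence $\kappa^+=\kappa^-$.

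Conversely, suppose that both families epi-converge and that $\Psi^-(h,\alpha)<r$, with $r\neq0$ real. By homogeneity we may take $r=\varepsilon=\pm1$. The first and third implications then give $\Psi^+(h,\alpha)\le r$. Hence $\Psi^+=\Psi^-$. ∎

## 4. On Almost Every Horizontal Normal

In this section $X=\mathbb R^n$ is Euclidean and $f\in\Gamma_0(\mathbb R^n)$, that is, $f$ is lower-semicontinuous, proper and convex. Let $P$ be the projection onto $D:=\operatorname{cl}\operatorname{dom}f$, and put $U:=P^{-1}(\operatorname{dom}f)$. The pairs $(x,v)$ with $x\in\operatorname{dom}f$ that satisfy (1.1) are parameterised by $u\in U$ through

$$x=Pu,\qquad v=u-Pu.$$

We keep this notation and take $\beta=f(x)$.

By Rademacher's theorem, the projection onto $\operatorname{epi}f$ is differentiable almost everywhere in $\mathbb R^{n+1}$. This gives no information here, because the relevant points $(u,f(Pu))$ form a null set. We show that for almost every $u$, condition (A) reduces to the convergence of the single scalar

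$$r_t(u):=\frac1t\Big[f(x)+\frac{|v|^2}{2t}-\min_{x'}\Big\{f(x')+\frac{|x'-u|^2}{2t}\Big\}\Big].$$

**Theorem 4.1.** *Let $f\in\Gamma_0(\mathbb R^n)$. There is a Lebesgue null set $Z\subset\mathbb R^n$ such that, for every $u\in U\setminus Z$, the map $P$ is differentiable at $u$, the epi-derivative $\psi_D''[x,v;\cdot]$ exists, and the following statements hold.*

(a) *Condition* (A) *holds if and only if $r_t(u)$ has a finite limit as $t\to0^+$. In that case there are $w\in\mathbb R^n$ and $c\ge0$ such that*

$$\psi''_{\operatorname{epi}f}[(x,f(x)),(v,0);(h,\alpha)]=\psi_D''[x,v;h]+\frac{\max\{\langle w,h\rangle-\alpha,\,0\}^2}{2c}. \tag{4.1}$$

*For $c=0$, the last term means the indicator of $\{\alpha\ge\langle w,h\rangle\}$.*

(b) *If $\partial f(x)\ne\emptyset$, then* (A) *holds, and* (4.1) *is valid with $c=0$ and any $w\in\partial f(x)$.*

We need some standard facts. Put $j:=\frac12|\cdot|^2$, and $\hat g:=(g+j)^*$ for $g\in\Gamma_0(\mathbb R^n)$. The function $\hat g$ is finite and convex, and its gradient is the 1-Lipschitz map $\operatorname{prox}_g$. Conjugation preserves epi-convergence in $\Gamma_0(\mathbb R^n)$ [12, Theorem 11.34]. For finite convex functions with a finite limit, epi-convergence is the same as pointwise convergence [12, Theorem 7.17]. Hence:

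(W) *A family $\{g_t\}\subset\Gamma_0(\mathbb R^n)$ epi-converges to a proper function $g$ if and only if $\{\hat g_t\}$ converges pointwise to a finite function. That function is then $\hat g$.*

In this situation the gradients also converge pointwise [9, Theorem 25.7].

Put $F:=f\circ P$, $\Omega_t:=\frac12\delta_t^2\psi_D[x,v;\cdot]$ and $q_t:=\hat\Omega_t$. Since $\theta_t(0)=0$ and $\Omega_t\ge0=\Omega_t(0)$, we have $\hat\theta_t\ge0$ and $0\le q_t\le j$.

**Lemma 4.1.** *Let $u\in U$. Then $\hat\theta_t(0)=r_t(u)$, and*

$$\nabla q_t(z)=\frac{P(u+tz)-x}{t},\qquad\nabla\hat\theta_t(z)=\frac{\operatorname{prox}_{tf}(u+tz)-x}{t}. \tag{4.2}$$

*If also $u+tz\in U$, then*

$$\hat\theta_t(z)=r_t(u+tz)+q_t(z)-\frac{F(u+tz)-F(u)}{t}. \tag{4.3}$$

**Proof:** For $t\ge0$, let $H(u,t):=\sup_{x'\in\operatorname{dom}f}\{\langle u,x'\rangle-tf(x')-j(x')\}$. Expanding the square in the definition of $r_t$, and substituting $x'=x+th$ in $H$, gives

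$$\begin{aligned}t^2r_t(u)&=H(u,t)-H(u,0)+tF(u),\\ t^2q_t(z)&=H(u+tz,0)-H(u,0)-t\langle x,z\rangle,\\ t^2\hat\theta_t(z)&=H(u+tz,t)-H(u,0)-t\langle x,z\rangle+tF(u).\end{aligned}$$

These identities yield $\hat\theta_t(0)=r_t(u)$ and (4.3). Differentiating in $z$ yields (4.2). ∎

**Proof of Theorem 4.1:** We begin with a decomposition into Lipschitz pieces, as in the usual proof of Stepanov's theorem. For integers $M\ge1$, let

$$U_M:=\{u\in U:\ r_t(u)\le M\text{ for }0<t\le1/M\}.$$

Let $u,u'\in U_M$ with $0<t:=|u'-u|\le1/M$. Applying (4.3) to $z=(u'-u)/t$ gives $F(u')-F(u)\le(M+\frac12)t$. By symmetry, $F$ is Lipschitz on every subset of $U_M$ of diameter at most $1/M$.

Let $E\subset\bigcup_MU_M$ be the set where $r_t(u)$ has a finite limit $r(u)$. The function $r_t(u)$ is Borel in $u$ and continuous in $t>0$. So the sets $U_M$ and $E$, and the functions $\sup_{0<t\le1/k}|r_t-r|$ on $E$, are measurable. By the theorems of Egorov and Lusin, $\bigcup_MU_M$ is covered, up to a null set, by countably many compact sets $K\subset U$ such that:

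- $F|_K$ is Lipschitz;
- either $K\cap E=\emptyset$, or else $K\subset E$, $r|_K$ is continuous, and $r_t\to r$ uniformly on $K$.

Extend each $F|_K$ to a Lipschitz function $F_K$ on $\mathbb R^n$. Let $Z$ consist of the uncovered null set, the points where $P$ is not differentiable, and the points of each $K$ at which $K$ does not have density one or $F_K$ is not differentiable. This is a null set.

Fix $u\in U\setminus Z$ and put $Q:=P'(u)$. By (4.2), $\nabla q_t(z)\to Qz$ locally uniformly. So $Q$ is symmetric and positive semidefinite, and $q_t\to q:=\frac12\langle Q\cdot,\cdot\rangle$ locally uniformly. By (W), $\Omega:=\frac12\psi_D''[x,v;\cdot]$ exists and $\hat\Omega=q$.

Suppose that $u\in\bigcup_MU_M$. Choose a set $K$ containing $u$, and put $p:=\nabla F_K(u)$. Since $K$ has density one at $u$, every $z$ admits $z_t\to z$ with $u+tz_t\in K$. Then

$$t^{-1}[F(u+tz_t)-F(u)]\to\langle p,z\rangle. \tag{4.4}$$

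(a) If (A) holds, then $\theta$ is proper, because $\theta(0)\le0$. By (W), $r_t(u)=\hat\theta_t(0)$ has a finite limit.

Conversely, let $u\in E$. Then $r_t(u+tz_t)\to r(u)$. As $\hat\theta_t$ is nonnegative with 1-Lipschitz gradient, $|\nabla\hat\theta_t(z)|\le|z|+\sqrt{2r_t(u)}$. Hence $\hat\theta_t(z)-\hat\theta_t(z_t)\to0$, and (4.3) and (4.4) give

$$\hat\theta_t(z)\to r(u)+q(z)-\langle p,z\rangle.$$

This limit is nonnegative, so $p$ is orthogonal to $\ker Q$. Write $p=Qw$. The limit then equals $q(z-w)+c$ with $c\ge0$. By (W), condition (A) holds with

$$\theta=\Omega+\langle w,\cdot\rangle-c.$$

Substitution in (3.3) gives (4.1).

(b) Let $y\in\partial f(x)$. Then $\theta_t\ge\Omega_t+\langle y,\cdot\rangle$, and so

$$\hat\theta_t(z+y)\le q_t(z)\quad\text{for all }z. \tag{4.5}$$

In particular $r_t(u)\le j(y)$, so $u\in\bigcup_MU_M$. Take $z_t$ as above, and put $h_t:=t^{-1}[P(u+tz_t)-x]$. Then $h_t\to Qz$, and $d_t(h_t)\to\langle p,z\rangle$ by (4.4). The inequality $d_t(h_t)\ge\langle y,h_t\rangle$ gives $\langle p,z\rangle\ge\langle Qy,z\rangle$ for every $z$. Hence $p=Qy$.

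By (4.2), $h_t$ attains the supremum defining $q_t(z_t)$. Using $h_t$ as a test point for $\hat\theta_t(z+y)$, we obtain

$$\hat\theta_t(z+y)\ge q_t(z_t)+\langle z+y-z_t,h_t\rangle-d_t(h_t)\longrightarrow q(z).$$

Together with (4.5), this shows that $\hat\theta_t\to q(\cdot-y)$ pointwise. So (A) holds with $\theta=\Omega+\langle y,\cdot\rangle$, and (3.3) finishes the proof. ∎

Example 3.1 shows that an exceptional set is needed in (b). The subgradient is needed as well.

**Example 4.1.** On $\mathbb R$, let $f(s):=\sup_{k\ge1}\{-4^ks-4^{-k}\}$. Then $\operatorname{dom}f=[0,\infty)$ and $f(0)=0$. Take $x=0$ and $v=-1$. For $t=4^{-m}$ we have $\theta_t\ge-1$, and for $t=2\cdot4^{-m}$ we have $\theta_t(t)\le-\frac32$. Thus $\theta^-(0)\le-\frac32<-1\le\theta^+(0)$, and neither (A) nor (B) holds. Multiplying $v$ by a positive number only multiplies $\Psi_t$ by that number. So twice epi-differentiability fails for every $u<0$.

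Friedlander, Goodwin and Hoheisel [4] relate the projection onto $\operatorname{epi}f$ to the map $(u,t)\mapsto\operatorname{prox}_{tf}(u)$, and give conditions for directional differentiability of this map at $t>0$. The next result concerns $t=0$, with $u$ allowed to lie outside $D$. The passage between epi-convergence and derivatives of proximal maps follows [1, 3, 11].

**Corollary 4.1.** *Let $f\in\Gamma_0(\mathbb R^n)$, $u\in U$, $x=Pu$ and $y\in\partial f(x)$. The projection onto $\operatorname{epi}f$ is directionally differentiable at $(u,f(x))$ if and only if*

$$\lim_{t\to0^+}t^{-1}[\operatorname{prox}_{tf}(u+tz)-x]$$

*exists for every $z$. If $u\notin Z$, this limit exists and equals $P'(u)(z-y)$.*

**Proof:** As in (4.2), $\nabla\hat\Psi_t$ is the difference quotient of the projection onto $\operatorname{epi}f$ at $(u,f(x))$. The nonnegative functions $\hat\Psi_t$ and $\hat\theta_t$ vanish at $0$ and $y$ respectively, so their gradients are locally bounded uniformly in $t$. Integration along segments shows that, for either family, pointwise convergence of the gradients implies pointwise convergence of the functions. The reverse implication was recalled after (W). The equivalence now follows from (W), (4.2) and Theorem 3.1. For $u\notin Z$, we showed above that $\hat\theta=q(\cdot-y)$, whose gradient at $z$ is $Q(z-y)$. ∎

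## 5. On Second-Order Normal Directions

We return to a general normed space. Following [13], a second-order epi-derivative of a convex function $g$ relative to a subgradient defines the second-order subdifferential

$$\partial^2g[x,y]:=\{z\in X^*:\langle z,h\rangle\le g''[x,y;h]^{1/2}\text{ for all }h\in X\}.$$

Taking $g=\psi_{\operatorname{epi}f}$, at a given point and relative to a given normal, one obtains the set $N^2\subset X^*\times\mathbb R$ of *second-order normal vectors*. Part (a) below extends [13, Theorems 3.1 and 3.2], and parts (b) and (c) cover the horizontal normals.

**Theorem 5.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, and suppose that $\psi_{\operatorname{epi}f}$ is twice epi-differentiable at the point and normal under consideration.*

(a) *Relative to $(y,-1)$, one has $N^2=\{(z,\gamma):z+\gamma y\in\partial^2f[x,y]\}$.*

(b) *Relative to $(v,0)$, in case* (A), *$N^2$ is the norm closure of*

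$$\{\mu(z,-1):\ \mu>0,\ z\in X^*,\ 2\mu^2\theta^*(z)\le1\}. \tag{5.1}$$

(c) *Relative to $(v,0)$, in case* (B), *one has $N^2=\partial^2\psi_L[x,v]\times\{0\}$.*

**Proof:** Parts (a) and (c) follow by inserting the formulae of Theorems 2.1 and 3.1 in the definition.

For (b), recall that $\Psi$ is nonnegative and positively homogeneous of degree two. Maximising along rays shows that $N^2=\{\Psi^*\le\frac12\}$. By (3.3) and homogeneity, $\inf_\alpha\{\Psi(h,\alpha)+\mu\alpha\}=\mu^2\theta(h/\mu)$. Hence

$$\Psi^*(\mu z,-\mu)=\mu^2\theta^*(z)\quad\text{for all }\mu>0.$$

So (5.1) is the part of $N^2$ where $\gamma<0$. This part is nonempty, because $\theta$ is proper, convex and lower-semicontinuous, and thus has a continuous affine minorant. Since $\Psi(0,1)=0$, the closed convex set $N^2$ lies in $\{\gamma\le0\}$. It is therefore the closure of (5.1). ∎

## 6. Conclusions

Twice epi-differentiability of the indicator of a convex epigraph can now be tested on the base space, at every point and relative to every normal. The test uses the second-order quotient of $f$ for a nonhorizontal normal, and the tilted quotient or a sublevel set for a horizontal one. No continuity, closedness or reflexivity is required, and the same statements hold for Mosco convergence. Theorem 2.1 and Proposition 3.1 give exact criteria without convexity.

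The almost-everywhere results of Section 4 are restricted to $\Gamma_0(\mathbb R^n)$. They describe alternative (A), and make no assertion about how often alternative (B) holds.
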